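\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Ordering and Spacing the Timescales in Stochastic Approximation:\\ Splicing and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes which sets of timescale assignments can make $N$ coupled stochastic approximation recursions converge. The stability and convergence conditions of Deb, Ganesh and Bhatnagar refer to one of the $N!$ possible orders of the timescales. We show that the orders satisfying them obey exactly one law: if two such orders have the same set of $k$ fastest iterates, the fast part of one can be spliced to the slow part of the other. Every family closed under splicing is realized by a linear recursion that is almost surely unbounded in all remaining orders. The dimension needed for this is $\Theta(2^{N/2})$ in the worst case.
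When the conditions fail, the spacing of the timescales matters as well as their order. For linear recursions with step-sizes $n^{-a_j}$ and exponents near a common value, the sets of exponents that give convergence at nearly the usual rate are exactly the Boolean combinations of rational half-spaces in the differences $a_i-a_j$.
As an application, we compute this region, up to its boundary, for four-timescale Gradient TD learning with momentum. Of its $24$ orders, three satisfy the known conditions, eleven converge, and two converge or diverge according to the spacing.
\end{abstract}

\section{Introduction}

A stochastic approximation (SA) algorithm \cite{RM} looks for a zero of a map $h$ by taking small steps along noisy evaluations of it:
\[
x_{n+1}=x_n+\alpha_n\big(h(x_n)+M_{n+1}\big).
\]
When the unknown consists of several groups of variables, each group may receive its own step-size sequence. If one sequence is asymptotically negligible against another, the two groups behave like the outer and inner loops of a nested procedure. Actor--critic methods use two such timescales. Constraints or momentum lead to three or more.

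Convergence with two timescales was proved in \cite{Borkar} for bounded iterates. The stability test of \cite{BM} was carried over to two timescales in \cite{LB}, to $N$ timescales in \cite{DGB}, and to two timescales with Markov noise in \cite{MCLZ}. Finite-time bounds for an accelerated scheme with $N$ coupled recursions appear in \cite{ZD}. All the multi-timescale results among these take the order of the timescales as given.

The order is, however, a choice made by the designer. Tabular actor--critic still converges when its two timescales are exchanged \cite{BBG}, whereas in gradient descent--ascent the choice of timescales affects which equilibria are stable \cite{JNJ}. The linear problems solvable with one and with two timescales are compared in \cite{HKM}. Related matrix results give conditions under which some diagonal scaling is stable \cite{FF}, or treat scalings that are stable for all ratios \cite{KK}. The choice grows quickly with $N$. Three-timescale Gradient TD with momentum is analyzed in one order in \cite{DB} and in another in \cite{DGB}. For the four-timescale version, \cite{DGB} lists step-size conditions for one order out of $24$.

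We therefore ask: \emph{for a fixed system of $N$ recursions, what can the set of convergent timescale assignments look like?} In particular, does convergence in some orders imply convergence in others, and does the order alone decide the matter? We know of no earlier description of these sets.

The answer has two parts. The orders that satisfy the conditions of \cite{DGB} are closed under a splicing operation and are otherwise arbitrary. For linear systems they are also exactly the orders in which convergence survives small perturbations of the system. If such robustness is not required, the splicing law fails and the order no longer decides convergence. Any rational polyhedral condition on the gaps between closely spaced step-size exponents can then be the exact condition for convergence. Two timescales show neither effect, since comparing gaps needs $N\ge3$ and splicing first gives a constraint at $N=4$.

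Section~\ref{sec:not} sets up the notation and assumptions. Section~\ref{sec:main} states the results and sketches the proofs, which are given in full in Section~\ref{sec:proof}. Section~\ref{sec:app} treats Gradient TD with momentum, and Section~\ref{sec:con} lists open questions.

\section{Notations and Assumptions}
\label{sec:not}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. We study
\begin{equation}\label{eq:sa}
x^{(j)}_{n+1}=x^{(j)}_n+\alpha^{(j)}_n\big(h^{(j)}(x_n)+M^{(j)}_{n+1}\big),\qquad j\in[N],\ n\ge1.
\end{equation}
Here the block $x_n^{(j)}$ lies in $\R^{d_j}$ with $d_j\geq1$, the full vector $x_n$ lies in $\R^d$ with $d=\sum_jd_j$, and $x_1$ is deterministic. An \emph{order} is a permutation $\sigma$ of $[N]$ that lists the blocks from fastest to slowest. We write $S_k(\sigma)=\{\sigma(1),\dots,\sigma(k)\}$ and $D_n=\diag(\alpha_n^{(j)}I_{d_j})$.

\begin{itemize}
\item[\textbf{(A:1)}] The map $h=(h^{(1)},\dots,h^{(N)})$ is Lipschitz.
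\item[\textbf{(A:2)}] The noise is adapted to a filtration $\{\mathcal F_n\}$, with $\E[M_{n+1}|\mathcal F_n]=0$ and $\E[\|M_{n+1}\|^2|\mathcal F_n]\le K(1+\|x_n\|^2)$.
\item[\textbf{(A:3)}] The step-sizes are deterministic and positive, with $\sum_n\alpha_n^{(j)}=\infty$ and $\sum_n(\alpha_n^{(j)})^2<\infty$ for each $j$.
\end{itemize}
These hold throughout. The step-sizes \emph{have order $\sigma$} if $\alpha_n^{(\sigma(i+1))}/\alpha_n^{(\sigma(i))}\to0$ for all $i<N$. By \emph{Gaussian noise} we mean that the $M_n$ are i.i.d.\ $\mathcal N(0,I_d)$.

\subsection{The 4-Timescale Case}

The ODE method analyzes an order by bringing the blocks to equilibrium one at a time. Suppose this succeeds for the orders $1234$ and $2143$. In both cases, after two stages the first two blocks solve $h^{(1)}=0$, $h^{(2)}=0$. The remaining blocks cannot tell how that solution was reached, so the method should also succeed for $1243$ and $2134$. The definitions below make this precise.

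\subsection{The N-Timescale Case}

Fix $\sigma$. The following are the conditions (B.N.i) and (C.N.i) of \cite{DGB}, written recursively and with the Lipschitz requirements spelled out in the three-timescale version there. Let $\Lambda_0=\Lambda_0^\infty$ be the identity on $\R^d$. At stage $i$, the variable $x$ stands for block $\sigma(i)$, and $y$ stands for the blocks outside $S_i(\sigma)$.

\begin{itemize}
\item[\textbf{(B.$\sigma$.i)}] As $c\to\infty$, the maps $c^{-1}h^{(\sigma(i))}(c\Lambda^\infty_{i-1}(x,y))$ converge uniformly on compacts to a map $h_i^\infty(x,y)$. For each $y$, the ODE $\dot x=h_i^\infty(x,y)$ has a globally asymptotically stable equilibrium $\lambda^\infty_i(y)$. The map $\lambda_i^\infty$ is Lipschitz and $\lambda_i^\infty(0)=0$. Put $\Lambda_i^\infty(y)=\Lambda^\infty_{i-1}(\lambda_i^\infty(y),y)$.
\item[\textbf{(C.$\sigma$.i)}] For each $y$, the ODE $\dot x=h^{(\sigma(i))}(\Lambda_{i-1}(x,y))$ has a globally asymptotically stable equilibrium $\lambda_i(y)$, and $\lambda_i$ is Lipschitz. Put $\Lambda_i(y)=\Lambda_{i-1}(\lambda_i(y),y)$.
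\end{itemize}
For $i=N$ the variable $y$ ranges over $\R^0=\{0\}$. We call $\sigma$ \emph{admissible} if all $2N$ conditions hold. The main theorem of \cite{DGB} asserts that the iterates are then stable and convergent for step-sizes of order $\sigma$. Our proofs do not use that theorem.

If $S_k(\sigma)=S_k(\sigma')$, the \emph{splice} of $\sigma$ and $\sigma'$ at $k$ is the order
\[
(\sigma(1),\dots,\sigma(k),\sigma'(k+1),\dots,\sigma'(N)).
\]
A family of orders is \emph{closed} if it contains all splices of its members. An \emph{edge} is a pair $(S,j)$ with $S\subset[N]$ and $j\in[N]\setminus S$. There are $N2^{N-1}$ edges. The edges \emph{of $\sigma$} are the pairs $(S_{i-1}(\sigma),\sigma(i))$, which form a path from $\emptyset$ to $[N]$.

\subsection{The Linear Case}

Let $h(x)=Ax$, and write $A_{ST}$ for the submatrix with block rows $S$ and block columns $T$. If $A_{SS}$ is invertible, the \emph{pivot} at the edge $(S,j)$ is the Schur complement
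\[
P(S,j)=A_{jj}-A_{jS}A_{SS}^{-1}A_{Sj},\qquad P(\emptyset,j)=A_{jj}.
\]
It gives the drift of block $j$ when the blocks in $S$ are at equilibrium and all other blocks are held at zero. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part, and \emph{hyperbolic} if none has zero real part. An affine ODE has a globally asymptotically stable equilibrium exactly when its matrix is Hurwitz. Hence $\sigma$ is admissible exactly when the pivots along $\sigma$ are defined and Hurwitz.

We call $\sigma$ \emph{robustly convergent} for $A$ if $x_n\to0$ a.s.\ for every matrix in some neighbourhood of $A$, all step-sizes of order $\sigma$, every initial state and every noise satisfying (A:2).

Finally, a \emph{spacing set} is a subset of $\R^N$ obtained by finitely many unions, intersections and complements from half-spaces
\[
\{b\in\R^N: m\cdot b>0\},\qquad m\in\mathbb Z^N,\quad \textstyle\sum_jm_j=0.
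\]
An example is $\{b:b_1<b_2<b_3,\ b_3-b_2>7(b_2-b_1)\}$. Spacing sets are invariant under positive scaling and under adding the same constant to all coordinates.

\section{Main Results}
\label{sec:main}

We begin with the orders.

\begin{theorem}\label{thm:orders}
For a family $\mathcal P$ of orders, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal P$ is the set of admissible orders of some Lipschitz map $h$.
\item[(b)] $\mathcal P$ is closed.
\item[(c)] $\mathcal P$ is the set of robustly convergent orders of some matrix $A$.
\end{enumerate}
The matrix in (c) can be chosen so that, with Gaussian noise, $\sup_n\|x_n\|=\infty$ a.s.\ for all step-sizes having an order outside $\mathcal P$.
\end{theorem}

\begin{theorem}\label{thm:dim}
The number of closed families lies between $2^{(N-4)2^{N-1}}$ and $2^{N2^{N-1}}$. Let $d(N)$ be the least integer such that every closed family is realized in (c) with total dimension at most $d(N)$. There are absolute constants $c,C>0$ with
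\[
c\,2^{N/2}\le d(N)\le C\,2^{N/2}.
\]
\end{theorem}

Next we drop robustness. Fix $a\in(1/2,1)$ and consider
\begin{equation}\label{eq:power}
\alpha_n^{(j)}=n^{-a_j},\qquad |a_j-a|\le\varepsilon\quad(j\in[N]).
\end{equation}
Equal exponents are allowed. The usual mean-square error for such step-sizes is about $n^{-a}$.

\begin{theorem}\label{thm:poly}
There are $\varepsilon_0,C>0$, depending only on $a$ and $d$, with $C\varepsilon_0<(1-a)/4$ and the following property. For every $d\times d$ block matrix $A$ there is a spacing set $R(A)$, independent of $a$, such that under \eqref{eq:power} with $0<\varepsilon\le\varepsilon_0$:
\begin{enumerate}
\item[(i)] If $(a_1,\dots,a_N)\in R(A)$, then $x_n\to0$ a.s.\ and $\E\|x_n\|^2=O(n^{-a+C\varepsilon})$.
\item[(ii)] Otherwise, with Gaussian noise, $\limsup_n n^{a-(1-a)/4}\,\E\|x_n\|^2=\infty$.
\end{enumerate}
\end{theorem}

The two conclusions exclude each other, so they determine $R(A)$.

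\begin{theorem}\label{thm:univ}
Every spacing set $R$ equals $R(A)$ for some invertible matrix $A$. The matrix can be chosen so that, with Gaussian noise, $\sup_n\|x_n\|=\infty$ a.s.\ in case (ii) of Theorem~\ref{thm:poly}.
\end{theorem}

\begin{remark}
The exponent vectors whose order belongs to a given family form a spacing set. So for closely spaced exponents, \emph{every} family of orders is the convergent family of some linear system. The splicing law of Theorem~\ref{thm:orders} is a consequence of robustness.
\end{remark}

\subsection{Application of the General Theory}

Dependence on spacing already occurs in the algorithm GTD2-M-4TS of \cite{DGB}. Let $a_1,a_2$ be the exponents of the momentum variables of the value parameter and of the auxiliary parameter. Let $a_3$ and $a_4$ be the exponents of the auxiliary parameter and of the value parameter. Section~\ref{sec:app} shows that, for closely spaced exponents, the algorithm converges if
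\[
a_4>\min\big\{\max(a_1,a_2),\ a_3+2\max(a_2-a_1,0)\big\},
\]
and is unstable in the mean if the inequality is reversed. The threshold does not depend on the Markov chain or on the features.

\subsection{Proof Sketch}

\begin{enumerate}
\item \textbf{Splicing.} The maps $\Lambda_k$ and $\Lambda_k^\infty$ depend only on the set $S_k(\sigma)$, so admissibility can be checked edge by edge.
\item \textbf{Prescribing the edges.} A first-order filter passes a signal when it is fast and blocks it when it is slow. A network of filters can therefore evaluate any function of the set of faster blocks. We use its output as the friction of an oscillator. An oscillator at equilibrium has zero velocity, so it does not disturb the later stages.
\item \textbf{Polyhedrality.} For closely spaced exponents, $D_nA$ varies slowly compared with every nonzero decay or growth rate it has. The Routh--Hurwitz determinants then decide the outcome, and their signs are governed by their dominant monomials.
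\item \textbf{Prescribing the spacing.} We start from an undamped oscillator and use filters to give it a friction with the sign of an arbitrary homogeneous polynomial in the step-sizes.
\end{enumerate}

Several ingredients are classical. The sufficiency of Hurwitz pivots goes back to \cite{FF} for scalar blocks and constant gains, and is standard in two-timescale SA \cite{KT}. The table built from two trees and the counting lower bound adapt ideas of Shannon, Lupanov and Nechiporuk from circuit complexity (see \cite{Jukna}). Frozen-time Lyapunov functions come from the theory of slowly varying systems \cite{Desoer,Coppel}. The use of dominant monomials is basic in tropical geometry and eigenvalue perturbation \cite{Aless,ABG}.

\section{Proof of the Main Results}
\label{sec:proof}

We use four standard facts.
\begin{itemize}
\item[\textbf{(T1)}] \emph{Inertia theorem} \cite{OS}. A real matrix $P$ is hyperbolic if and only if $QP+P^TQ\prec0$ for some real symmetric $Q$. Any such $Q$ is invertible, and its number of negative eigenvalues equals the number of eigenvalues of $P$ with positive real part.
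\item[\textbf{(T2)}] \emph{Robbins--Siegmund theorem} \cite{RS}. Let $V_n,Z_n\ge0$ be adapted, with $\E[V_{n+1}|\mathcal F_n]\le(1+c_n)V_n-Z_n+c_n$ for summable $c_n\ge0$. Then a.s.\ $V_n$ has a finite limit and $\sum_nZ_n<\infty$.
\item[\textbf{(T3)}] \emph{Routh--Hurwitz criterion} \cite[Ch.~XV]{Gant}. A real polynomial $c_0s^k+\dots+c_k$ with $c_0>0$ has all roots in $\{\re s<0\}$ if and only if $\Delta_i=\det(c_{2q-p})_{p,q\le i}>0$ for $1\le i\le k$. Here coefficients with index outside $\{0,\dots,k\}$ are zero. For $k\in\{3,4\}$ and positive coefficients, the criterion reduces to $\Delta_{k-1}>0$, and a root on the imaginary axis forces $\Delta_{k-1}=0$.
\item[\textbf{(T4)}] \emph{Sign patterns} \cite[Thm.~6.2.1]{Mat}. If $m\ge k\ge2$, then $m$ real polynomials of degree at most $q$ in $k$ variables have at most $(50qm/k)^k$ sign patterns in $\{-,0,+\}^m$.
\end{itemize}

\subsection{Showing that admissible orders can be spliced}

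\begin{lemma}\label{lem:splice}
The admissible orders of any $h$ form a closed family.
\end{lemma}
\begin{proof}
Let $\sigma$ be admissible. We claim that $\Lambda_i(y)$ is the only point $p$ that equals $y$ outside $S_i(\sigma)$ and satisfies $h^{(j)}(p)=0$ for all $j\in S_i(\sigma)$. This is trivial for $i=0$. By induction, the equations for $j\in S_{i-1}(\sigma)$ say that $p=\Lambda_{i-1}(x,y)$ with $x=p^{(\sigma(i))}$. The last equation then says that $x$ is an equilibrium of the ODE in (C.$\sigma$.i), that is, $x=\lambda_i(y)$. This proves the claim.

The same induction shows that $\Lambda_i^\infty(y)$ is the only point $p$ that equals $y$ outside $S_i(\sigma)$ and satisfies $h^{(j)}(cp)/c\to0$ for all $j\in S_i(\sigma)$. Both maps thus depend on $\sigma$ only through $S_i(\sigma)$.

Now let $\pi$ be the splice at $k$ of admissible orders $\sigma$ and $\sigma'$. The first $k$ stages for $\pi$ are those for $\sigma$. They produce the same $\Lambda_k$ and $\Lambda_k^\infty$ as $\sigma'$ does, so the remaining stages for $\pi$ are those for $\sigma'$.
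\end{proof}

\begin{lemma}\label{lem:paths}
Let $\mathcal P$ be closed and let $\mathcal E$ be the set of edges of its members. Then $\mathcal P$ consists of all orders whose edges lie in $\mathcal E$.
\end{lemma}
\begin{proof}
Let the edges of $\pi$ lie in $\mathcal E$, so that $\mathcal P$ is nonempty. Suppose $\sigma\in\mathcal P$ agrees with $\pi$ in the first $k$ places. Choose $\sigma'\in\mathcal P$ containing the edge $(S_k(\pi),\pi(k+1))$. Their splice at $k$ lies in $\mathcal P$ and agrees with $\pi$ in the first $k+1$ places. Induction from $k=0$ gives $\pi\in\mathcal P$.
\end{proof}

\subsection{Showing that hyperbolic pivots decide stability}

\begin{lemma}\label{lem:noise}
Let $h(x)=Ax$. Suppose that for some $k\ge2$ the recursion $z_{n+1}=(I+D_nA)z_n$, $n\ge k$, has an unbounded solution. Then, with Gaussian noise, $\sup_n\|x_n\|=\infty$ a.s.
\end{lemma}
\begin{proof}
The values $z_k$ that give bounded solutions form a proper subspace. Given $M_{k+1},M_{k+2},\dots$, the values of $x_k$ that give bounded iterates form either a coset of this subspace or the empty set. The vector $x_k$ has a density and is independent of these noise terms.
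\end{proof}

\begin{lemma}\label{lem:pivot}
Suppose the pivots of $A$ along $\sigma$ are defined and hyperbolic.
\begin{enumerate}
\item[(i)] There is $\delta>0$ with the following property. If $D=\diag(\alpha_jI_{d_j})$ with $\alpha_j>0$ and $\alpha_{\sigma(i+1)}\le\delta\alpha_{\sigma(i)}$ for all $i<N$, then $DA$ is hyperbolic, and it is Hurwitz if and only if all these pivots are.
\item[(ii)] Let the step-sizes have order $\sigma$. If all these pivots are Hurwitz, then $x_n\to0$ a.s. Otherwise, with Gaussian noise, $\sup_n\|x_n\|=\infty$ a.s.
\end{enumerate}
\end{lemma}
\begin{proof}
Relabel the blocks so that $\sigma$ is the identity, and call the pivots $P_1,\dots,P_N$. Block elimination gives $A=LU$. Here $L$ is block lower triangular with diagonal blocks $P_k$, and $U$ is block upper triangular with identity diagonal blocks. The matrix $F=UDAU^{-1}=UDL$ has blocks
\[
F_{kl}=\sum_{r\ge\max(k,l)}\alpha_rU_{kr}L_{rl}.
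\]
Thus $F_{kk}=\alpha_k(P_k+O(\delta))$, and $F_{kl}=O(\sqrt{\delta\alpha_k\alpha_l})$ for $k\ne l$. In other words,
\begin{equation}\label{eq:F}
F=D^{1/2}\big(\diag(P_k)+O(\sqrt\delta)\big)D^{1/2}.
\end{equation}
By (T1), choose symmetric $Q_k$ with $Q_kP_k+P_k^TQ_k\preceq-I$. The matrix $Q=\diag(Q_k)$ commutes with $D^{1/2}$, so $QF+F^TQ\preceq-D/2$ for small $\delta$. Part (i) follows from (T1).

For (ii), let $V(y)=y^TQy$ and $F_n=UD_nL$. By \eqref{eq:F}, $\|F_ny\|^2\le C\alpha_n^{(1)}y^TD_ny$. Hence, for large $n$,
\begin{equation}\label{eq:drift}
V((I+F_n)y)\le V(y)-\tfrac14\alpha_n^{(N)}\|y\|^2.
\end{equation}
If all pivots are Hurwitz, then $Q\succ0$, and $V_n=V(Ux_n)$ satisfies
\[
\E[V_{n+1}|\mathcal F_n]\le V_n-c\alpha_n^{(N)}V_n+C(\alpha_n^{(1)})^2(1+V_n)
\]
for some $c>0$. By (T2), $V_n$ converges and $\sum_n\alpha_n^{(N)}V_n<\infty$, so $V_n\to0$.

Otherwise $V$ takes negative values. Start the noiseless recursion at a large time from a point with $V<0$. By \eqref{eq:drift}, $-V$ grows by a factor of at least $1+c\alpha_n^{(N)}$ at step $n$. This solution is unbounded, and Lemma~\ref{lem:noise} applies.
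\end{proof}

\begin{lemma}\label{lem:robust}
For a linear system, an order is robustly convergent if and only if it is admissible.
\end{lemma}
\begin{proof}
Having Hurwitz pivots along $\sigma$ is an open condition on $A$, so admissibility suffices by Lemma~\ref{lem:pivot}. Conversely, suppose the $i$th pivot is the first that is not Hurwitz. Adding $tI$ to the diagonal block $\sigma(k)$ adds $tI$ to the $k$th pivot and leaves the earlier pivots unchanged. Do this for $k=i,\dots,N$ in turn, with suitable arbitrarily small values $t>0$. All pivots become hyperbolic, and the $i$th is still not Hurwitz. By Lemma~\ref{lem:pivot}, the perturbed recursion is unbounded under Gaussian noise.
\end{proof}

\subsection{Showing that every closed family occurs (Theorems~\ref{thm:orders} and~\ref{thm:dim})}

\begin{lemma}\label{lem:build}
For every set $\mathcal E$ of edges there is a matrix $A$ of dimension at most
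\[
2^{\lceil N/2\rceil}+6\cdot2^{\lfloor N/2\rfloor}+N2^{\lceil N/3\rceil}
\]
whose pivots are all defined and hyperbolic, and for which $P(S,j)$ is Hurwitz if and only if $(S,j)\in\mathcal E$.
\end{lemma}
\begin{proof}
We first describe a matrix $A^0$ through the ODE $\dot x=A^0x$. The state consists of \emph{units}, each assigned to a block. A \emph{filter} is a scalar unit $y$ with $\dot y=(\text{input})-y$. A \emph{detector} is a two-dimensional unit $(p,v)$ with
\[
\dot p=v,\qquad \dot v=-p-(\text{feedback}).
\]
Let $X_\emptyset$ be the sum of the velocities $v$ of all detectors.

\emph{Encoding $\mathcal E$.} Split $[N]$ into sets $J_1,J_2,J_3$ of size at most $\lceil N/3\rceil$. Label the subsets $J\subseteq J_r$ by distinct integers $\nu_r(J)$. For $S\subseteq[N]$ put
\[
g_r(S)=\nu_r\big(\{j\in J_r\setminus S:(S,j)\notin\mathcal E\}\big).
\]

\emph{The filters.} Let $H=\{1,\dots,\lceil N/2\rceil\}$ and $H'=[N]\setminus H$. For each nonempty $T\subseteq H$, place a filter $X_T$ in block $\max T$, with input $X_{T\setminus\{\max T\}}$. By M\"obius inversion, each of the six functions $f\in\{g_r,g_r^2:r=1,2,3\}$ has an expansion
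\[
f(S)=\sum_{T\subseteq S\cap H}\ \sum_{T'\subseteq S\cap H'}c^f_{T,T'}.
\]
For each $f$ and each nonempty $T'\subseteq H'$, place a filter $Y^f_{T'}$ in block $\max T'$, with input $Z^f_{T'}$. These inputs are the linear forms
\[
Z^f_{T'}=\sum_{T\subseteq H}c^f_{T,T'}X_T+\sum_{i\in H',\ i>\max T'}Y^f_{T'\cup\{i\}}.
\]
The same formula, with $\max\emptyset=0$, defines $Z^f_\emptyset$. The filters form an acyclic network driven by $X_\emptyset$.

Suppose the filters in the blocks of $S$ are at equilibrium and the other filters are zero. Then $X_T=X_\emptyset$ if $T\subseteq S$, and $X_T=0$ otherwise. Unfolding the formula for $Z^f_\emptyset$ visits each $T'\subseteq S\cap H'$ once, so
\begin{equation}\label{eq:table}
Z^f_\emptyset=f(S)\,X_\emptyset.
\end{equation}

\emph{The detectors.} For each $r$, each $J\subseteq J_r$ and each $j\in J$, place a detector in block $j$ with feedback
\[
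Z^{g_r^2}_\emptyset-2\nu Z^{g_r}_\emptyset+\big(\nu^2-\tfrac12\big)X_\emptyset,\qquad \nu=\nu_r(J).
\]
Every block contains a filter and at most $2^{\lceil N/3\rceil-1}$ detectors. This gives the stated dimension.

\emph{Pivots of single units.} Take any set $\mathcal U$ of units and hold the other units fixed. The equilibrium equations of $\mathcal U$ have a unique solution. They force $v=0$ for its detectors, then determine its filters one after another by acyclicity, and finally determine the positions $p$. So the corresponding principal submatrix of $A^0$ is invertible.

Now compute the pivot of one further unit, with $\mathcal U$ at equilibrium and the remaining units at zero. Every detector other than this unit has zero velocity. If the unit is a filter, then $X_\emptyset=0$ and its input vanishes by acyclicity, so the pivot is $-1$. Suppose the unit is the detector indexed by $(r,J,j)$, and the filters in $\mathcal U$ are exactly those in the blocks of $S$. Then $X_\emptyset=v$, and by \eqref{eq:table} the pivot is
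\[
\begin{pmatrix}0&1\\-1&-\ell\end{pmatrix},\qquad \ell=\big(g_r(S)-\nu_r(J)\big)^2-\tfrac12.
\]
This matrix is hyperbolic, and it fails to be Hurwitz exactly when $g_r(S)=\nu_r(J)$. For $j\notin S$, this happens for some detector of block $j$ exactly when $(S,j)\notin\mathcal E$.

\emph{Pivots of blocks.} List the units of each block with the detectors first. Let $P^0(S,j)$ be a pivot of $A^0$, partitioned into the units of block $j$. Elimination can be carried out in stages, so the successive pivots of $P^0(S,j)$ are the unit pivots just computed. Obtain $A$ from $A^0$ by multiplying the rows of the $i$th unit of each block by $\delta^i$. This changes no equilibrium equation, so $P(S,j)$ is $P^0(S,j)$ with its rows scaled in the same way. Lemma~\ref{lem:pivot}(i), applied to each of the finitely many matrices $P^0(S,j)$, proves the claim for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
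Lemma~\ref{lem:splice} gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:robust} gives (c)$\Rightarrow$(a). If $\mathcal P$ is closed, apply Lemma~\ref{lem:build} to the set of edges of its members. By Lemma~\ref{lem:paths}, the admissible orders of the resulting matrix are exactly those in $\mathcal P$. Lemma~\ref{lem:robust} gives (c), and Lemma~\ref{lem:pivot}(ii) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
A closed family is determined by its edges, which gives the upper bound on the number of families. For the lower bound, fix one edge leaving each $S\ne[N]$ and one edge entering each $S\ne\emptyset$. This fixes at most $2^{N+1}$ edges. Let $\mathcal E$ be any set containing them. The orders with all edges in $\mathcal E$ form a closed family. Every edge of $\mathcal E$ extends along the fixed edges to such an order, so distinct sets $\mathcal E$ give distinct families. There are at least $2^{(N-4)2^{N-1}}$ choices of $\mathcal E$.

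Lemma~\ref{lem:build} gives $d(N)\le C2^{N/2}$. For the reverse inequality put $d=d(N)\ge N$. There are at most $d^N$ choices of block sizes with sum at most $d$. Fix one of them. For an edge $(S,j)$, the Schur determinant formula shows that
\[
\det(A_{SS})^2\det\big(sI-P(S,j)\big)
\]
has coefficients that are polynomials of degree at most $2d$ in the entries of $A$. By (T3), the admissible family is determined by the signs of the $\det A_{SS}$ and of the Hurwitz determinants of these polynomials. These are at most $d^2N2^N$ polynomials of degree at most $2d^2$ in at most $d^2$ variables. By (T4),
\[
2^{(N-4)2^{N-1}}\le d^N\big(100\,d^2N2^N\big)^{d^2}.
\]
Since $N\le d\le C2^{N/2}$, the logarithm of the right side is $O(Nd^2)$. Hence $d\ge c2^{N/2}$ for $N\ge5$. Decreasing $c$ covers $N\le4$.
\end{proof}

\subsection{Showing that the convergent exponents form a spacing set (Theorem~\ref{thm:poly})}

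Write $a_j=a+\varepsilon b_j$ with $|b_j|\le1$, and put
\[
G(\tau)=\diag(\tau^{-b_j}I_{d_j})\,A,\qquad\text{so that}\quad D_nA=n^{-a}G(n^\varepsilon).
\]
In this subsection $C$ denotes constants that depend only on $d$ and may change from line to line. The meaning of ``large $\tau$'' and ``large $n$'' may depend on all the data.

\begin{lemma}\label{lem:trop}
There is a spacing set $R(A)$ such that $G(\tau)$ is Hurwitz for all large $\tau$ if $b\in R(A)$, and is not Hurwitz for any large $\tau$ if $b\notin R(A)$.
\end{lemma}
\begin{proof}
The coefficient of $s^{d-i}$ in $\det(sI-\diag(\alpha_jI_{d_j})A)$ is homogeneous of degree $i$ in $\alpha$. So every Hurwitz determinant is a homogeneous polynomial $\sum_mc_m\alpha^m$. At $\alpha_j=\tau^{-b_j}$ it equals $\sum_mc_m\tau^{-m\cdot b}$. Its sign is constant for large $\tau$, and is determined by the signs of the finitely many numbers $(m-m')\cdot b$. By homogeneity, the entries of each $m-m'$ sum to zero. The claim follows from (T3).
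\end{proof}

\begin{lemma}\label{lem:Q}
Suppose $G(\tau)$ is hyperbolic for all large $\tau$. Then for large $\tau$ there are symmetric matrices $Q(\tau)$, differentiable in $\tau$, with
\[
QG+G^TQ\preceq-\tfrac12I,\qquad \|Q\|+\|dQ/d\tau\|\le\tau^C.
\]
If $G(\tau)$ is Hurwitz, then also $Q\succeq\tau^{-C}I$.
\end{lemma}
\begin{proof}
The roots of the characteristic polynomial of $G\otimes I+I\otimes G$ are the sums of two eigenvalues of $G$. They have modulus at most $\tau^C$. The coefficients are finite linear combinations of powers $\tau^q$ with $|q|\le d^2$. Take the lowest-order coefficient that does not vanish identically. For large $\tau$ it has modulus at least $\tau^{-C}$, and up to sign it is the product of the nonzero roots. So every nonzero root has modulus at least $\tau^{-C}$. For an eigenvalue $\lambda$ of $G$, the number $\lambda+\bar\lambda$ is such a root. Hence $|\re\lambda|\ge\gamma$, where $\gamma=\tau^{-C}$.

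Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $G$ for the left and right half-planes. For $t\geq0$ put $X_-(t)=e^{tG}\Pi_-$ and $X_+(t)=e^{-tG}\Pi_+$. Then
\[
X_-(t)=\frac1{2\pi\ii}\oint e^{ts}(sI-G)^{-1}ds,
\]
where the contour bounds $\{s:\re s\le-\gamma/2,\ |s|\le\|G\|+1\}$. The contour stays at distance at least $\gamma/2$ from the spectrum. By Cramer's rule, the resolvent has norm at most $\tau^C$ on it. So does its $\tau$-derivative $(sI-G)^{-1}G'(sI-G)^{-1}$. Keeping the contour locally fixed, and treating $X_+$ in the same way, we get
\[
\|X_\pm(t)\|+\|\partial_\tau X_\pm(t)\|\le\tau^Ce^{-\gamma t/2}.
\]
Therefore $Q=\int_0^\infty(X_-^TX_--X_+^TX_+)\,dt$ obeys the stated bounds, and
\[
QG+G^TQ=-\Pi_-^T\Pi_--\Pi_+^T\Pi_+\preceq-\tfrac12I
\]
because $\Pi_-+\Pi_+=I$. In the Hurwitz case $\Pi_+=0$, and $\|e^{tG}x\|\ge e^{-t\|G\|}\|x\|$ gives $Q\succeq I/(2\|G\|)$.
\end{proof}

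The next lemma allows a small perturbation of the recursion, which Section~\ref{sec:app} needs.

\begin{lemma}\label{lem:slow}
Let $x_{n+1}=B_nx_n+W_{n+1}$ with deterministic $B_n=I+D_nA+O(1/n)$. Let $\{W_n\}$ be martingale differences with $\E[\|W_{n+1}\|^2|\mathcal F_n]\le K\|D_n\|^2(1+\|x_n\|^2)$. Suppose $\varepsilon>0$ is small enough in terms of $a$ and $d$.
\begin{enumerate}
\item[(i)] If $G(\tau)$ is Hurwitz for all large $\tau$, then $x_n\to0$ a.s.\ and $\E\|x_n\|^2=O(n^{-a+C\varepsilon})$.
\item[(ii)] If $G(\tau)$ is hyperbolic and not Hurwitz for all large $\tau$, then for every large $k$ the recursion $z_{n+1}=B_nz_n$, $n\ge k$, has an unbounded solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q_n=Q(n^\varepsilon)$. By Lemma~\ref{lem:Q}, $\|Q_n\|\le n^{C\varepsilon}$ and $\|Q_{n+1}-Q_n\|\le n^{-1+C\varepsilon}$ for large $n$. Since $a<1<2a$, for small $\varepsilon$ and large $n$ we have
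\begin{equation}\label{eq:slow}
B_n^TQ_{n+1}B_n\preceq Q_n-\tfrac12n^{-a}I+n^{-1+C\varepsilon}I\preceq Q_n-\tfrac14n^{-a}I.
\end{equation}

(i) Put $V_n=x_n^TQ_nx_n$. The noise adds at most $n^{-2a+C\varepsilon}(1+\|x_n\|^2)$ to the conditional mean of $V_{n+1}$. The last term of \eqref{eq:slow} absorbs the part involving $\|x_n\|^2$, so
\[
\E[V_{n+1}|\mathcal F_n]\le(1-n^{-a-C\varepsilon})V_n+n^{-2a+C\varepsilon}.
\]
When $a+C\varepsilon<1$, induction gives $\E V_n=O(n^{-a+2C\varepsilon})$. When also $C\varepsilon<a-\frac12$, (T2) applies to $n^{a-1/2}V_n$, which is therefore a.s.\ bounded. Both claims now follow from $\|x_n\|^2\le n^{C\varepsilon}V_n$.

(ii) By (T1) we can choose $z_k$ with $z_k^TQ_kz_k<0$. By \eqref{eq:slow}, the quantity $-z_n^TQ_nz_n$ grows by a factor of at least $1+n^{-a-C\varepsilon}$ at step $n$. It thus outgrows every power of $n$, while $\|Q_n\|\le n^{C\varepsilon}$.
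\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $R(A)$ from Lemma~\ref{lem:trop}. It contains $(a_1,\dots,a_N)$ if and only if it contains $b$. Part (i) is Lemma~\ref{lem:slow}(i).

For (ii), put $\delta=(1-a)/3$, fix a large $n$, and let $L=\lceil n^{a+\delta}\rceil$. There is a complex unit vector $u$ with $u^*G(n^\varepsilon)=\lambda u^*$ and $\re\lambda\ge0$. For $n\le k\le n+L$ we have $\|G(k^\varepsilon)-G(n^\varepsilon)\|=O(Ln^{-1+\varepsilon})$. So $\zeta_k=u^*x_k$ satisfies
\[
\zeta_{k+1}=(1+k^{-a}\lambda)\zeta_k+e_k+u^*D_kM_{k+1},\qquad |e_k|\le\eta\|x_k\|,\quad\eta=O(Ln^{-1-a+\varepsilon}),
\]
where $e_k$ is a function of $x_k$. Since $|1+k^{-a}\lambda|\ge1$ and $M_{k+1}$ is independent of $x_k$,
\[
\E|\zeta_{k+1}|^2\ge\E|\zeta_k|^2-2\eta\,\E\|x_k\|^2+(2n)^{-2a-2\varepsilon}.
\]
Let $\mu_n=\max_{n\le k\le n+L}\E\|x_k\|^2$. Summing over $n\le k<n+L$ gives
\[
(1+2L\eta)\mu_n\ge L(2n)^{-2a-2\varepsilon}.
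\]
Here $L\eta=O(n^{-\delta+\varepsilon})\to0$. So $\mu_n\ge c\,n^{-a+\delta-2\varepsilon}$ for some $c>0$, which proves (ii) when $2\varepsilon<(1-a)/12$.
\end{proof}

\subsection{Showing that every spacing set occurs (Theorem~\ref{thm:univ})}

\begin{lemma}\label{lem:poly}
For every spacing set $R$ there is a real homogeneous polynomial $\Phi$, of degree divisible by $4$, such that $\Phi(\tau^{-b_1},\dots,\tau^{-b_N})$ is positive for large $\tau$ if $b\in R$, and negative for large $\tau$ if $b\notin R$.
\end{lemma}
\begin{proof}
Consider a half-space $\{m\cdot b>0\}$ used to define $R$. Write $m=m^+-m^-$ with nonnegative integer vectors $m^\pm$, whose entries have the same sum. Put
\[
q_m(\alpha)=\frac{\alpha^{m^-}}{\alpha^{m^-}+\alpha^{m^+}}.
\]
At $\alpha_j=\tau^{-b_j}$ this tends to $1$, $\frac12$ or $0$ according as $m\cdot b$ is positive, zero or negative. So $q_m(2q_m-1)$ tends to the indicator of the half-space.

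The function $2\cdot\mathbf 1_R-1$ is a polynomial in these indicators. Substituting $q_m(2q_m-1)$ for them gives a rational function, homogeneous of degree zero, that tends to $1$ on $R$ and to $-1$ off $R$. Clear its denominators, which are positive and homogeneous, and multiply by a power of $\alpha_1$ to adjust the degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Take $\Phi$ from Lemma~\ref{lem:poly} and let $\mu$ be its degree. Choose a multiple $\ell>\mu$ of $8$. Then
\[
p(z)=\Phi\Big(\frac{z_1}{1-z_1},\dots,\frac{z_N}{1-z_N}\Big)\prod_{j=1}^N(1-z_j)^\ell
\]
is a polynomial. Let $C_0$ be the maximum of $|p|$ on $\{z\in\mathbb C^N:\max_j|z_j|\le4\}$, and choose $\kappa>0$ with
\begin{equation}\label{eq:kappa}
\kappa C_0(2\mu+4\ell N)\le\tfrac12.
\end{equation}

\emph{The matrix.} We use complex variables, each standing for two real variables in the same block. Passing to the real form only adds the conjugates of the eigenvalues. Place a variable $y$ in block $1$. For each term $c\,z_{j_1}\cdots z_{j_r}$ of $p$, introduce a separate chain of filters
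\[
\dot y_i=y_{i-1}-y_i\quad(1\le i\le r),\qquad y_0=y,
\]
with $y_i$ in block $j_i$. Call $c\,y_r$ the output of this chain, and set
\[
\dot y=\ii y-\kappa\cdot(\text{sum of all outputs}).
\]
Add a decoupled variable $\dot x=-x$ to any block that is still empty. This defines $A$.

\emph{Its eigenvalues.} Consider $\diag(\alpha_jI_{d_j})A$ with all $\alpha_j>0$. After division by $\alpha_1$ we may assume $\alpha_1=1$. Solving the eigenvector equations along the chains shows that $s\notin\{-\alpha_1,\dots,-\alpha_N\}$ is an eigenvalue if and only if
\begin{equation}\label{eq:char}
s-\ii+\kappa\,p(z(s))=0,\qquad z_j(s)=\frac{\alpha_j}{s+\alpha_j}.
\end{equation}
If $\re s\ge0$, then $|z_j(s)|\le1$. On the disc $\mathbb D=\{|s-\ii|\le\frac12\}$ we have $\frac12\le|s|\le\frac32$ and $|s+\alpha_j|\ge\frac12$, so $|z_j(s)|\le4$. Every solution of \eqref{eq:char} in either region therefore satisfies $|s-\ii|\le\kappa C_0<\frac12$. By Rouch\'e's theorem there is exactly one solution $s_*$ in $\mathbb D$. All other eigenvalues have negative real part.

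\emph{The sign of $\re s_*$.} Since $z_j/(1-z_j)=\alpha_j/s$ and $\Phi$ is homogeneous, on $\mathbb D$ we have
\[
p(z(s))=\Phi(\alpha)W(s),\qquad W(s)=s^{-\mu}\prod_{j=1}^N\Big(\frac s{s+\alpha_j}\Big)^\ell.
\]
Thus $\re s_*=-\kappa\,\Phi(\alpha)\re W(s_*)$. On $\mathbb D$ we have $|W'/W|\le2\mu+4\ell N$. By \eqref{eq:kappa}, the arguments of $W(s_*)$ and $W(\ii)$ differ by at most $\frac12$. Because $4$ divides $\mu$,
\[
\arg W(\ii)\equiv\ell\sum_j\arctan\alpha_j\pmod{2\pi}.
\]
Now take $\alpha_j=\tau^{b_1-b_j}$ and let $\tau\to\infty$. Each $\arctan\alpha_j$ tends to $0$, $\pi/4$ or $\pi/2$. Because $8$ divides $\ell$, $\arg W(\ii)$ tends to $0$ modulo $2\pi$. So $\re W(s_*)>0$ for large $\tau$.

It follows that, for large $\tau$, the matrix $G(\tau)$ is Hurwitz if $b\in R$, and is hyperbolic but not Hurwitz if $b\notin R$. In particular $A$ is invertible and $R(A)=R$. Lemmas~\ref{lem:slow}(ii) and~\ref{lem:noise} give unboundedness outside $R$.
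\end{proof}

\section{Application to Reinforcement Learning Algorithms}
\label{sec:app}

GTD2 \cite{Sutton} evaluates a policy using a value parameter $\theta$ and an auxiliary parameter $u$. From features $\phi_n,\phi_n'$ of successive states, a reward $r_n$ and a discount factor $\gamma$, it forms
\[
A_n=\phi_n(\gamma\phi_n'-\phi_n)^T,\qquad g_n=r_n\phi_n,\qquad C_n=\phi_n\phi_n^T.
\]

\begin{assumption}\label{as:gtd}
The triples $(A_n,g_n,C_n)$ are bounded and i.i.d., with mean $(\bar A,\bar g,\bar C)$. The matrix $\bar A$ is invertible and $\bar C$ is positive definite.
\end{assumption}

The target is $\theta^*=-\bar A^{-1}\bar g$.

\subsection{Gradient Temporal Difference with Momentum}

The algorithm GTD2-M-4TS of \cite{DGB} adds heavy-ball momentum to both parameters. Choose both momentum coefficients by the rule used there for three timescales, with a constant $w>0$. In terms of velocities $v$ and $v'$, the algorithm reads
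\begin{align*}
v_{n+1}&=v_n+n^{-a_1}\big(-A_n^Tu_n-wv_n\big),\\
v'_{n+1}&=v'_n+n^{-a_2}\big(A_n\theta_n+g_n-C_nu_n-wv'_n\big),\\
u_{n+1}&=u_n+n^{-a_3}v'_{n+1},\\
\theta_{n+1}&=\theta_n+n^{-a_4}v_{n+1}.
\end{align*}
Put $x_n=(v_n,v_n',u_n,\theta_n-\theta^*)$. In these coordinates the mean field is
\[
A(v,v',u,\theta)=\big(-\bar A^Tu-wv,\ \ \bar A\theta-\bar Cu-wv',\ \ v',\ \ v\big).
\]
The pivot of $u$ is zero unless $v'$ is faster. The pivot of $\theta$ is zero unless both $v$ and $u$ are faster. When these requirements hold, the pivots of $v,v',u,\theta$ are $-wI$, $-wI$, $-\bar C/w$ and $-\bar A^T\bar C^{-1}\bar A/w$. So the admissible orders are $1234$, $2134$ and $2314$.

We call the algorithm \emph{unstable in the mean} if $\E x_n$ is unbounded whenever it is started at a sufficiently late time from a state outside a proper subspace (which may depend on that time).

\begin{theorem}\label{thm:gtd}
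Let Assumption~\ref{as:gtd} hold. Let the exponents lie within $\varepsilon_0$ of $a\in(1/2,1)$, where $\varepsilon_0>0$ is small enough in terms of $a$ and the number of features. Put
\[
T=\min\big\{\max(a_1,a_2),\ a_3+2\max(a_2-a_1,0)\big\}.
\]
If $a_4>T$, then $\theta_n\to\theta^*$ a.s. If $a_4<T$, the algorithm is unstable in the mean.
\end{theorem}
\begin{proof}
The use of $v_{n+1}$ and $v'_{n+1}$ in the last two updates changes the mean transition matrix by $O(\|D_n\|^2)=O(1/n)$. The remaining terms are martingale differences of the size allowed in Lemma~\ref{lem:slow}. Also $\E x_{n+1}=B_n\E x_n$. It therefore suffices to locate the eigenvalues of $G(\tau)$.

Write $\alpha_j=\tau^{-b_j}$ and $\bar H=\bar A\bar A^T$. After replacing $(v,\theta)$ by $(\bar Av,\bar A\theta)$, the eigenvector equations are
\[
(s+w\alpha_1)v=-\alpha_1\bar Hu,\quad (s+w\alpha_2)v'=\alpha_2(\theta-\bar Cu),\quad su=\alpha_3v',\quad s\theta=\alpha_4v.
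\]
If $u=0$, the whole vector vanishes, so we may take $\|u\|=1$. Eliminate $v,v',\theta$ and multiply by $u^*$. This shows that $s$ is a root of
\begin{equation}\label{eq:quartic}
s(s+w\alpha_1)\big(s^2+w\alpha_2s+c\,\alpha_2\alpha_3\big)+e\,\alpha_1\alpha_2\alpha_3\alpha_4,
\end{equation}
where $c=u^*\bar Cu$ and $e=u^*\bar Hu$ lie in a fixed compact subset of $(0,\infty)$. This quartic has positive coefficients, and its third Hurwitz determinant is
\[
\Delta_3=w^2\alpha_1\alpha_2\alpha_3\Big[cw^2\alpha_1\alpha_2(\alpha_1+\alpha_2)+c^2\alpha_2^2\alpha_3-e(\alpha_1+\alpha_2)^2\alpha_4\Big].
\]
Divide the bracket by $(\alpha_1+\alpha_2)^2$. Its three terms then have orders $\tau^{-\max(b_1,b_2)}$, $\tau^{-b_3-2\max(b_2-b_1,0)}$ and $\tau^{-b_4}$. So if $a_4\ne T$, then $\Delta_3$ has the sign of $a_4-T$ for large $\tau$, uniformly for $c,e$ in compact subsets of $(0,\infty)$.

If $a_4>T$, then $G(\tau)$ is Hurwitz by (T3). If $a_4<T$, move $(\bar H,\bar C)$ along a line segment to $(I,I)$. For large $\tau$ we have $\Delta_3<0$ throughout, so no eigenvalue meets the imaginary axis. At the endpoint, the characteristic polynomial is a power of \eqref{eq:quartic} with $c=e=1$, which fails the Routh--Hurwitz test. Hence $G(\tau)$ is hyperbolic and not Hurwitz. Lemma~\ref{lem:slow} completes the proof in both cases.
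\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:gtd}, an order converges for every spacing if $4$ comes after both $1$ and $2$, or if $2$ precedes $1$ and $3$ precedes $4$. There are eleven such orders. The orders $3142$ and $3412$ converge when $a_4-a_3>2(a_2-a_1)$, and are unstable in the mean when this inequality is reversed. The other eleven orders are always unstable in the mean. For example, the exponent vectors $(a,a,a,a)+t(4,6,0,5)$ and $(a,a,a,a)+t(1,3,0,2)$ both have order $3142$. For small $t>0$, the first converges and the second is unstable in the mean.
\end{remark}

\begin{remark}
The same proof applies to GTD2-M-3TS of \cite{DGB}, where $v,u,\theta$ have step-sizes $\xi,\beta,\varrho$ and $u$ carries no momentum. The polynomial \eqref{eq:quartic} becomes $s(s+w\xi)(s+c\beta)+e\xi\beta\varrho$, whose determinant $\Delta_2$ has the sign of $wc(w\xi+c\beta)-e\varrho$. For distinct, closely spaced exponents, that algorithm is therefore unstable in the mean when $\theta$ is fastest, and converges in the other four orders. The analyses in \cite{DB,DGB} with three separated timescales cover the two orders in which $\theta$ is slowest.
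\end{remark}

\section{Conclusions}
\label{sec:con}

Splicing is the only general rule by which the $N$-timescale conditions for some orders imply those for another. It reduces the study of $N!$ orders to that of $N2^{N-1}$ edges, and linear systems of dimension $\Theta(2^{N/2})$ exhibit every pattern it permits. Outside these conditions, convergence can depend on an arbitrary rational polyhedral condition on the gaps between the exponents. Momentum supplies a natural example.

Several questions remain. Theorems~\ref{thm:poly}--\ref{thm:gtd} concern exponents near a common value. For widely spaced exponents, a weak decay rate can be summable or be outweighed by noise, and we do not know which regions occur in the full cube $(1/2,1)^N$. When $G(\tau)$ keeps eigenvalues on the imaginary axis, Theorem~\ref{thm:poly} rules out the usual rate but does not decide whether slower convergence takes place. Finally, the lower bound in Theorem~\ref{thm:dim} is for linear systems, and nonlinear ones might realize all closed families in much smaller dimension.

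\end{document}
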